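# Zero-centred causal scores with more factors than trials: the sparse linear case

Claude

*Autonomous unpublished manuscript*

## Abstract

Back-to-back regression (B2B) gives each candidate factor a score whose mean is exactly zero when the factor is not causal. It needs more trials than factors. We determine how far this guarantee extends when i) at most $k$ of the $d$ factors are causal, with $k$ fixed and known, and ii) the noise is centred and independent across trials, but not necessarily identically distributed. Suppose the effects have rank at most $r$. For almost every design, the least number of trials at which a zero-centred score can respond to a causal factor is $k\log d/\log(r+1)+O(\log\log d)$. The lower bound covers every statistic whose mean exists under all such noise. With exactly $k$ causes and full-rank effects, the threshold is attained by scores whose mean is a positive multiple of the causal indicator. Finally, we consider this full-rank case with Gaussian designs of bounded spectrum and a bounded noise-to-signal ratio. Order $(\log d/\log\log d)^2$ trials are then necessary and sufficient for a small relative error, uniformly in the unknown gain of the apparatus.

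## 1 Introduction

Experiments with natural stimuli ask which of many co-varying factors drive a multivariate recording. Back-to-back regression (King et al., 2020) returns one score per factor, and the score of a non-causal factor has mean exactly zero. This matters when subjects are pooled, because averaging reduces noise but preserves a shared bias. Two obstacles make the property hard to keep as the list of factors grows.

First, B2B cancels competing factors by linear projection. Each factor uses one degree of freedom of the held-out half of the sample, so $n$ trials accommodate at most $n/2$ factors.

Second, the usual remedies give up part of the guarantee. Regularization introduces bias, and debiasing removes it only approximately. Other constructions assume that the law of the noise or of the design is known.

Here, we show that exact centring is possible with exponentially many factors when few of them are causal, and we find the exponent. With at most $k$ causes and effects of rank at most $r$, the largest feasible number of factors is

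$$(r+1)^{n/k},$$

up to a polynomial factor in $n$, for almost every design. The construction replaces linear projections by products of determinants computed on disjoint trials. The matching lower bound shows that no other statistic does better.

The paper is restricted to linear effects and fixed $k$. Centring is required for all independent centred noise, including noise whose law changes between trials. B2B has this property, and our lower bounds use it.

We first give the algorithm (Section 2.1), then the number of trials needed for a centred score to exist and to be accurate (Section 2.2). Section 3 gives examples and a consequence for group studies. The main proofs are in the Appendix.

## 2 Zero-centred scores

We observe $Y\in\mathbb R^{n\times q}$, generated from a fixed design $X\in\mathbb R^{n\times d}$ by

$$Y=XEF+Z=X_SF_S+Z. \tag{1}$$

The matrix $E$ is binary and diagonal, $S=\{i:E_{ii}=1\}$ is the set of causes, and $F\in\mathbb R^{d\times q}$ is unknown. We write $X_S$ and $F_S$ for the columns of $X$ and the rows of $F$ indexed by $S$. In the notation of King et al., $Z=NF+M$ collects source and measurement noise.

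The noise is *admissible* if its rows $z_1,\dots,z_n$ are independent and centred, with finite moments of all orders. The model $\mathcal M(k,r)$ allows any admissible noise, any $S$ with $|S|\le k$, and any $F$ with $\operatorname{rank}F_S\le r$. Throughout, $1\le r\le\min(k,q)$, $d>k$ and $n\ge2$. The full-rank assumption of B2B with $k$ causes corresponds to $r=k$.

A *score* is a measurable function $T(Y)$ that is integrable throughout the model. It may depend arbitrarily on $X$, $k$ and $r$. A score for factor $i$ is

- **centred** if $\mathbb ET=0$ whenever $i\notin S$;
- **blind** if $\mathbb ET=0$ throughout the model.

The goal is a centred score that is not blind.

For a fixed even split and a fixed positive decoder penalty, the B2B score is $w^\top Y_2\hat g$. Here $\hat g$ is fitted on the first half and $w$ depends only on the second half of $X$. The score is centred if $w$ is orthogonal to the other factors on that half. For almost every $X$, noiseless models with a single cause show that this orthogonality is also necessary. It forces $w=0$ once $d>n/2$.

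### 2.1 Algorithm

Call a function *multi-affine* if it is affine in each row of its matrix argument. By independence, such a function satisfies

$$\mathbb E\,\phi(Y)=\phi(X_SF_S). \tag{2}$$

Algorithm 1 applies this identity to determinants. It regresses a vector built from $Y$ on one regressor per candidate set of causes. We write $Y_I$ for the rows of $Y$ in $I$, and $X_{I,R}$ for the submatrix of $X$ with rows $I$ and columns $R$.

---

**Algorithm 1:** Determinant regression.

**Input:** design $X$, observations $Y$, number of causes $k$.
**Output:** scores $T_1,\dots,T_d$.

1. $m\leftarrow2\lfloor n/(2k+2)\rfloor$.
2. For each tuple $I=(I_1,\dots,I_m)$ of disjoint $k$-sets of trials:
   - $v_I\leftarrow\prod_{t\text{ odd}}\det(Y_{I_t}Y_{I_{t+1}}^\top)$;
   - $\Xi_{I,R}\leftarrow\prod_{t=1}^m\det X_{I_t,R}$ for each $k$-set $R$ of factors.
3. $\hat\gamma\leftarrow(\Xi^\top\Xi)^{-1}\Xi^\top v$.
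4. Return $T_i=\sum_{R\ni i}\hat\gamma_R$ for each $i$.

---

Each $v_I$ is multi-affine. By (2), $\mathbb Ev_I=\det(F_SF_S^\top)^{m/2}\,\Xi_{I,S}$ if $|S|=k$, and $\mathbb Ev_I=0$ if $|S|<k$. Hence, provided $\Xi$ has full column rank,

$$\mathbb ET_i=\begin{cases}\det(F_SF_S^\top)^{m/2}\,E_{ii}&\text{if }|S|=k,\\0&\text{if }|S|<k.\end{cases} \tag{3}$$

### 2.2 Theoretical guarantees

**Theorem 1** (Existence threshold). *There is a constant $C=C(k)$ such that the following holds in $\mathcal M(k,r)$ for Lebesgue-almost every $X$.*

*(a) If $d\ge n^{C}(r+1)^{n/k}$, every centred score is blind.*

*(b) If $d\le n^{-C}(r+1)^{n/k}$, every factor $i$ has a centred score that is not blind. For each $k$-set $S\ni i$, its mean is a nonzero polynomial in the first $r$ columns of $F_S$.*

*(c) If $r=k$ and the condition in (b) holds, then $\Xi$ has full column rank, and Algorithm 1 satisfies (3).*

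*Proof.* See Appendices A.1–A.3. □

The least number of trials allowing a centred score that is not blind is therefore

$$n=\frac{k\log d}{\log(r+1)}+O_k(\log\log d). \tag{4}$$

The theorem applies almost surely to any design with a density, however collinear. It does not control the variance, which is the subject of the next result.

Fix $\sigma>0$. Call an instance of $\mathcal M(k,k)$ *regular* if $|S|=k$, $F_S$ has rank $k$, and

$$\mathbb E\|z_a\|^2\le\sigma^2\lambda_{\min}(F_SF_S^\top)\quad\text{for every trial }a.$$

This bounds the noise-to-signal ratio and leaves the overall gain free.

**Theorem 2** (Accuracy threshold). *Fix $k$, $\sigma>0$, $\kappa\ge1$ and $\varepsilon\in(0,1)$. Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and put $\ell=\log d/\log\log d$. There are $c_1,c_2>0$, depending only on the fixed parameters, such that the following holds in $\mathcal M(k,k)$ with probability tending to one over $X$ as $d\to\infty$.*

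*(a) If $n\le c_1\ell^2$, no factor $i$ has a centred score satisfying $\mathbb ET>0$ and $\operatorname{sd}(T)\le\varepsilon\,\mathbb ET$ in every regular instance with $i\in S$.*

*(b) If $n\ge c_2\ell^2$, there are centred scores such that, in every regular instance,*

$$\mathbb ET_i=\theta E_{ii}\quad\text{and}\quad\operatorname{sd}(T_i)\le\varepsilon\theta\qquad\text{for all }i,$$

*where $\theta=\theta(X,S,F)>0$.*

*Proof.* See Appendix A.4. □

Means and standard deviations are conditional on $X$, and the scores in (b) do not use $\Sigma$.

The square in Theorem 2 has a simple origin. When $n$ is of order $\ell^2$, exact centring forces the mean of a score to vanish to order about $\ell$ as the gain tends to zero. Estimating so steep a function with small relative error takes about $\ell^2$ trials. For comparison, merely selecting a fixed number of causes under Gaussian design and noise takes order $\log d$ trials (Wainwright, 2009).

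## 3 Examples

### 3.1 A single cause

Let $k=1$ and let $m\le n$ be even and positive. The $\binom nm$ monomials $\prod_{a\in I}x_a$ with $|I|=m$ are linearly independent. So if $d\le\binom nm$, then for almost every design some combination of them equals $1$ at column $i$ and $0$ at every other column.

Pair the indices within each monomial and replace each product $x_ax_{a'}$ by the inner product of rows $a$ and $a'$ of $Y$. The resulting score has mean $\|F_S\|^mE_{ii}$. Forty trials thus give exactly centred scores for $\binom{40}{20}>10^{11}$ candidates, against twenty for B2B. Their variance may be very large.

### 3.2 Multivariate observations

With one channel, the leading term of (4) is $k\log_2d$. With full-rank effects, it is smaller by a factor $\log_2(k+1)$. Seven causes with linearly independent spatial patterns need asymptotically a third of the trials that one channel would need.

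Algorithm 1 has zero mean when $|S|<k$. For $k\ge2$ this is unavoidable at the threshold, by Theorem 1(a) with $r=k-1$. If $k$ is only an upper bound, the algorithm can be run with $k,k-1,\dots,1$. When $S$ is nonempty and $F_S$ has full row rank, the first run with a nonzero mean identifies $S$.

### 3.3 Group studies

Suppose that all subjects see the same design, and that each has their own $S$, $F$ and noise law. A *population* is a finite mixture of instances of $\mathcal M(k,r)$. We ask whether factor $i$ is causal in any subject.

**Corollary 3** (Group identifiability). *For almost every $X$ satisfying the condition of Theorem 1(a), and for each $i$, two populations have the same law of $Y$ although $i$ is causal in no subject of the first and in a positive fraction of the second. When $r=k$, all their subjects can be chosen with $|S|=\operatorname{rank}F_S=k$.*

*Under the conditions of Theorem 1(c), a population of such subjects has $\mathbb ET_i>0$ if and only if $i$ is causal in a positive fraction of them.*

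*Proof.* See Appendix A.3. □

Below the threshold, no method can answer the question for all populations, even with infinitely many subjects.

## 4 Related work

Cross-validated MANOVA (Allefeld & Haynes, 2014), leave-out estimators of quadratic forms (Kline et al., 2020) and B2B obtain centred scores by combining independent parts of the data. They need no sparsity. However, they need the coefficient of interest to be linearly estimable, which for a generic design means $d\le n$. Algorithm 1 extends their use of independence to high degree. The group-level question of Section 3.3 is the global null hypothesis discussed by Allefeld et al. (2016).

Several methods allow $d>n$. The debiased Lasso (Zhang & Zhang, 2014) has asymptotically negligible bias. Model-X inference (Candès et al., 2018) is exact after averaging over a known design law. Jung et al. (2014) study estimators with prescribed bias in sparse linear models with Gaussian noise of known variance. Our scores differ in that they are exactly centred conditionally on the design, for unknown noise. The benefit of rank for support recovery was studied by Davies & Eldar (2012) and Jin & Rao (2013), without a centring requirement.

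Hoeffding (1977) described unbiased estimators of zero under moment constraints. Lei & Wooldridge (2022) develop and survey this theory for linear models with a design of full column rank. Lemma 4 is in that tradition.

Finally, the interpolation in Section 3.1 is essentially known. It explains why logarithmically many coordinates identify generic mixtures of product distributions (Allman et al., 2009). For $k\ge2$, the candidate sets share columns and each carries a continuum of effects, so the interpolation conditions are no longer generic. To handle them, we adapt Macaulay's observation that standard monomials form a down-set, and the time-sharing device of multi-user information theory. We know of no earlier result giving either of our thresholds.

## 5 Conclusion

We determined how far the zero-centring guarantee of B2B extends when the number of causes is fixed. For almost every design, the number of factors can grow from $n/2$ to $(r+1)^{n/k}$, up to polynomial factors, and no further. In the full-rank case with well-conditioned Gaussian designs, accuracy at every gain costs order $(\log d/\log\log d)^2$ trials.

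Three questions remain open: whether the mean can be made positive at the threshold when $r<k$, what happens when $k$ grows with $d$, and how the thresholds change if centring is required only for identically distributed noise.

## A Appendix

In A.1–A.3, the letter $C$ and the constants in $O(\cdot)$ depend only on $k$, and $C$ may change from line to line. We repeatedly use *genericity*: a matrix with polynomial entries attains its maximal rank almost everywhere.

### A.1 Reduction to polynomials

Every score has at most polynomial growth. Otherwise there are matrices $y^1,y^2,\dots$ with $|T(y^j)|\ge w_j^{-n}$, where $w_j=(4+4\|y^j\|)^{-j}$. Independently for each $a$, let row $a$ equal $y^j_a$ with probability $w_j$, and put the remaining mass at a point that makes its mean zero. This is an admissible instance with $S=\varnothing$, and $\mathbb E|T|\ge\sum_j1=\infty$.

Let $\mathcal A$ be the space of multi-affine functions on $\mathbb R^{n\times r}$. It has dimension $(r+1)^n$. Define

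$$\mathcal N_i=\{X_RB:\ |R|=k,\ i\notin R,\ B\in\mathbb R^{k\times r}\},\qquad \mathcal I_i=\{\phi\in\mathcal A:\ \phi=0\text{ on }\mathcal N_i\}.$$

**Lemma 4.** *Let $T$ be centred for factor $i$. Consider an instance with mean $U^*L$, where $U^*\in\mathbb R^{n\times r}$ and $L\in\mathbb R^{r\times q}$. Then $\mathbb ET=\phi(U^*)$ for some $\phi\in\mathcal I_i$.*

*Proof.* Let $P_a$ be the law of row $a$ of $Y$, and let $L_1,\dots,L_r$ be the rows of $L$. Set

$$P_a^U=P_a+\sum_{c=1}^r(U_{ac}-U^*_{ac})(\delta_{L_c}-\delta_0),\qquad \phi(U)=\int T\,d\bigotimes_aP_a^U. \tag{5}$$

Then $\phi\in\mathcal A$ and $\phi(U^*)=\mathbb ET$. The signed measure $P_a^U$ has mass one and mean $(UL)_a$.

Choose a finitely supported probability $\pi_a$ with this mean that charges $0,L_1,\dots,L_r$. For small $t>0$, the measure $(1-t)\pi_a+tP_a^U$ is a probability with the same mean. Thus $P_a^U$ is a linear combination of two probabilities with mean $(UL)_a$ and finite moments.

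Expanding the product expresses $\phi(U)$ as a linear combination of expectations of $T$, each under admissible noise with mean matrix $UL$. They all vanish if $U\in\mathcal N_i$. □

### A.2 Interpolation on grids

Let $\lambda=(\lambda_1\ge\dots\ge\lambda_r\ge0)$ be a partition of size $|\lambda|\le n$. Define $H_\lambda(n)\subset\mathcal A$ as the span of the products

$$\prod_t\det U_{I_t,\{1,\dots,|I_t|\}},$$

where the $I_t$ are disjoint sets of rows whose sizes are the column lengths of $\lambda$. Write $h_\lambda(n)$ for its dimension.

We use Schur–Weyl duality in the following form (Fulton & Harris, 1991, Lectures 4, 6 and 15). Every nonzero $GL_r$-invariant subspace of a sum of tensor powers of $\mathbb R^r$ contains a highest-weight vector. In $(\mathbb R^r)^{\otimes|\lambda|}$, the highest-weight vectors of weight $\lambda$ are spanned by the products above. They form an irreducible module for the symmetric group, of dimension

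$$f^\lambda=|\lambda|!\ \frac{\prod_{j<j'}(l_j-l_{j'})}{\prod_jl_j!},\qquad l_j=\lambda_j+r-j.$$

The space $\mathcal A$ is a direct sum of such tensor powers, one for each set of rows. This gives three facts.

**(F1)** Every nonzero subspace of $\mathcal A$ invariant under $U\mapsto Ug$, $g\in GL_r$, meets some $H_\lambda(n)$ nontrivially.

**(F2)** $H_\lambda(n)$ is irreducible under signed permutations of the rows. Indeed, sign changes act on the summands for different row sets by different characters. Each summand is irreducible under permutations of its own rows, and permutations act transitively on the summands.

**(F3)** We have $h_\lambda(n)=\binom n{|\lambda|}f^\lambda\le\min\{(r+1)^n,n^{|\lambda|}\}$. With $\lambda_0=n-|\lambda|$, Stirling's formula gives

$$\log h_\lambda(n)=\sum_{j=0}^r\lambda_j\log\frac n{\lambda_j}+O(\log(n+2)). \tag{6}$$

**Lemma 5.** *Let $\mathcal H$ be a space of polynomials on $(\mathbb R^b)^k$, of dimension $h\ge1$. There are finite sets $V_1,\dots,V_k\subset\mathbb R^b$ such that the evaluations at the points of $V_1\times\dots\times V_k$ are linearly independent on $\mathcal H$, and*

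$$\prod_j|V_j|\ge h/(1+\log_2h)^k.$$

*Proof.* Draw independent standard Gaussian vectors $x_{j,t}$ for $j\le k$ and $t\ge1$. For $u\in\{1,2,\dots\}^k$, let $e_u\in\mathcal H^*$ be evaluation at $(x_{1,u_1},\dots,x_{k,u_k})$. Almost surely the $e_u$ span $\mathcal H^*$. By genericity, the rank of each finite subfamily is almost surely constant, and hence is unchanged when its indices are translated.

Order the indices lexicographically, which is a well-order. Call $u$ *new* if $e_u$ is not in the span of its predecessors. The new evaluations form a basis, so there are $h$ new indices.

Translation preserves both order and ranks. So if $u$ is not new, neither is $u+z$ for any $z\ge0$. The new indices therefore form a down-set, and their coordinates are at most $h$.

Group them by $(\lfloor\log_2u_j\rfloor)_{j\le k}$. Some group has at least $h/(1+\log_2h)^k$ members. For any member $u$, the size of that group is at most $\prod_ju_j$. Every index below $u$ in the coordinatewise order is new, so we may take $V_j=\{x_{j,1},\dots,x_{j,u_j}\}$. □

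The sides of this grid may be very unequal. The next lemma balances them.

**Lemma 6.** *For each $\lambda$ there are $B\in\mathbb R^{k\times r}$ and an integer $p\ge1$ with*

$$n^{-C}h_\lambda(n)\le p^k\le h_\lambda(n)$$

*and the following property. For almost every choice of $p$-element sets $\tilde V_1,\dots,\tilde V_k\subset\mathbb R^n$, the $p^k$ evaluations at $(x_1,\dots,x_k)B$, $x_j\in\tilde V_j$, are linearly independent on $H_\lambda(n)$.*

*Proof.* If $\lambda$ has $a_j$ columns of length $j$, let $\nu$ have $\lfloor a_j/k\rfloor$ such columns. Then $\lambda-k\nu$ is a partition of size $O(1)$. Put $b=|\nu|+\lfloor\lambda_0/k\rfloor$. Divide the rows into $k$ blocks of size $b$ and a remainder, whose size is $O(1)$ and at least $|\lambda-k\nu|$.

The sum in (6) is homogeneous of degree one in $(\lambda_0,\dots,\lambda_r)$. Bounded changes of these arguments alter it by $O(\log n)$. Hence

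$$h_\nu(b)^k\ge n^{-C}h_\lambda(n). \tag{7}$$

If $b=0$, (7) lets us take $p=1$ and any $B$ of rank $r$. Assume $b\ge1$.

For $B$ of rank $r$, the map $x\mapsto xB$ sends $\mathbb R^{b\times k}$ onto $\mathbb R^{b\times r}$. The polynomials $x\mapsto\psi(xB)$, $\psi\in H_\nu(b)$, thus form a space of dimension $h_\nu(b)$. Apply Lemma 5 to get $V_1,\dots,V_k$, and put $p=\prod_j|V_j|$. Since $\log h_\nu(b)=O(n)$, (7) gives $p^k\ge n^{-C}h_\lambda(n)$.

With these sets fixed, independence holds for almost every $B$. We can therefore choose $B$ of rank $r$ so that it holds for all cyclic shifts of the rows of $B$. Equivalently, for each $t$, the space $H_\nu(b)$ interpolates arbitrary values at the points

$$xB,\qquad x\in V_{1+t}\times\dots\times V_{k+t},$$

with indices taken modulo $k$.

Fix a nonzero $\psi_0\in H_{\lambda-k\nu}(n-kb)$ and a matrix $x^0$ with $\psi_0(x^0B)\ne0$. Let $\tilde V_j$ consist of the vectors whose $t$-th block lies in $V_{j+t}$ for each $t$, and whose remainder is column $j$ of $x^0$. Each $\tilde V_j$ has exactly $p$ elements.

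The grid $\tilde V_1\times\dots\times\tilde V_k$ is the Cartesian product of the $k$ block grids. A product of $\psi_0$ with one member of $H_\nu(b)$ on each block belongs to $H_\lambda(n)$, and such products give the indicator of every grid point. This proves independence for one grid, and hence $p^k\le h_\lambda(n)$. Genericity extends it to almost every grid. □

### A.3 Proof of the existence threshold

**Proposition 7.** *For almost every $X$, and all $i$ and $\lambda$, if $d\ge n^Ch_\lambda(n)^{1/k}$ then $\mathcal I_i\cap H_\lambda(n)=\{0\}$.*

*Proof.* Write $H=H_\lambda(n)$ and $h=\dim H$. Identify $H$ with its dual through the inner product of coefficient vectors, which signed permutations preserve. Let $W\subset H$ be spanned by the evaluations on a grid from Lemma 6, and put $\alpha=\dim W/h\ge n^{-C}$.

For a signed permutation $g$, the space $gW$ is spanned by the evaluations on the transformed grid. The average over $g$ of the orthogonal projections $\Pi_{gW}$ is symmetric and commutes with the group. By (F2), it equals $\alpha I$.

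For any subspace $J\subset H$, some $g$ therefore satisfies

$$\operatorname{rank}(\Pi_{gW}\Pi_J)\ge\operatorname{tr}(\Pi_J\Pi_{gW}\Pi_J)\ge\alpha\dim J.$$

The members of $J$ that vanish on this transformed grid form a space of dimension at most $(1-\alpha)\dim J$. Starting from $J=H$, we reach $\{0\}$ after at most $\alpha^{-1}\log h+1$ grids.

These grids use at most $kp(\alpha^{-1}\log h+1)\le n^Ch^{1/k}-1$ vectors. Place them among the columns of $X$ other than $i$. For this design, the evaluations at $X_RB$, over ordered $k$-tuples $R$ of distinct columns avoiding $i$, span $H^*$. By genericity, they do so for almost every design. □

The space $\mathcal I_i$ is $GL_r$-invariant. In particular, it contains the homogeneous components of its members, and its part of each degree is invariant. Combining Proposition 7 with (F1) and (F3) gives, for almost every $X$:

**(P1)** If $d\ge n^C(r+1)^{n/k}$, then $\mathcal I_i=\{0\}$.

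**(P2)** Members of $\mathcal I_i$ have no term of degree at most $k(\log d/\log n-C)$.

**Proof of Theorem 1(a).** Every mean matrix in the model factors as $U^*L$. Apply Lemma 4 and (P1). □

**Proof of Theorem 1(b).** Take $m=2\lfloor n/(2r+2)\rfloor$ and $\lambda=(m,\dots,m)$ with $r$ parts. For large $C$, the hypothesis forces $m\ge2$. By (6), the integer $p$ of Lemma 6 is at least $(r+1)^{n/k}$ divided by a fixed power of $n$. For large $C$, the hypothesis thus implies

$$(n+1)^{kr}(k+1)^{k-1}d<p. \tag{8}$$

For a $k$-set $R$, let $W_R\subset H_\lambda(n)^*$ be spanned by the evaluations at all $X_RB'$. Such an evaluation is a polynomial of degree at most $n$ in the entries of $B'$. So $W_R$ is spanned by the $(n+1)^{kr}$ evaluations with $B'\in\{0,\dots,n\}^{k\times r}$.

Let $B$ be as in Lemma 6 and fix a $k$-set $S$. We claim that, for almost every $X$,

$$\text{evaluation at }X_SB\text{ is not in }\textstyle\sum_{R\ne S}W_R. \tag{9}$$

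This statement compares the ranks of two polynomial matrices. It therefore holds almost everywhere or fails almost everywhere. Suppose that it fails.

Draw $d-k$ Gaussian columns for the positions outside $S$, and an independent Gaussian grid $\tilde V_1\times\dots\times\tilde V_k$ of side $p$. Each grid point completes a Gaussian design. Almost surely, (9) fails for all $p^k$ designs.

Every set $R\ne S$ contains an outside column. Across all these designs there are therefore at most $d(kp+d)^{k-1}$ spaces $W_R$. Their sum contains $p^k$ independent evaluations, so

$$p^k\le(n+1)^{kr}d\,(kp+d)^{k-1}.$$

This contradicts (8), which proves (9).

By (9), for each $k$-set $S$ there is $\phi_S\in H_\lambda(n)$ such that

$$\phi_S(X_SB)=1,\qquad\phi_S(X_RB')=0\quad\text{for all }R\ne S\text{ and all }B'. \tag{10}$$

Let $T_i$ be $\sum_{S\ni i}\phi_S$, applied to the first $r$ channels. A set of at most $k$ causes that avoids $i$ lies in a $k$-set that avoids $i$. So $T_i$ is centred, by (2) and (10). If the causes form a $k$-set $S\ni i$, the mean is $\phi_S(X_SB')$, where $B'$ consists of the first $r$ columns of $F_S$. This polynomial equals $1$ at $B'=B$. □

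**Proof of Theorem 1(c).** When $r=k$, each $\phi_S$ is a combination of the products $\prod_{t=1}^m\det U_{I_t}$. Hence $\phi_S(X_SB)=\det(B)^m\phi_S(X_S)$. By (10), the vector $(\phi_S(X_R))_R$ is a nonzero multiple of the coordinate vector of $S$. It lies in the row space of $\Xi$. As $S$ is arbitrary, $\Xi$ has full column rank. □

**Proof of Corollary 3.** Fix a $k$-set $S\ni i$ and a matrix $B$ of rank $r$ with no zero row. By (P1), evaluation at $X_SB$ on $\mathcal A$ is a finite linear combination of evaluations at points $U_j\in\mathcal N_i$, with coefficients $a_j$. We may take each $U_j=X_{R_j}B_j$ with $B_j$ of rank $r$, because such points are dense in $\mathcal N_i$.

Choose a simplex in $\mathbb R^r$ containing all rows of these matrices. Let $P_U$ draw each row independently from its vertices, with the barycentric coordinates of that row of $U$ as probabilities. Then $P_U$ has mean $U$, and the probability of each outcome is multi-affine in $U$. Consequently,

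$$P_{X_SB}+\sum_{a_j<0}|a_j|P_{U_j}=\sum_{a_j>0}a_jP_{U_j}.$$

Normalize both sides and append $q-r$ zero channels to obtain the two populations. The last assertion follows from (3). □

### A.4 Proof of the accuracy threshold

Here $r=k$, and constants may depend on $k,\kappa,\sigma,\varepsilon$.

**Proof of Theorem 2(a).** A score may ignore trials, so we can assume $n=\lfloor c_1\ell^2\rfloor$ with $c_1\le1$. Since $n/\log d\to\infty$, with probability tending to one every column of $X$ has squared norm at most $2\kappa n$.

Suppose that $T$ has the stated properties. Fix a $k$-set $S\ni i$, and put $L=[I_k\ \ 0]$ and $\varsigma=\sigma/\sqrt k$. With $N$ a standard Gaussian $n\times k$ matrix, consider the regular instances

$$Y_s=s(X_S+\varsigma N)L,\qquad 0<s\le1.$$

Let $g(s)=\mathbb ET(Y_s)>0$. Lemma 4 gives $g(s)=\phi_s(sX_S)$ with $\phi_s\in\mathcal I_i$. By (5) and the polynomial growth of $T$, the coefficients of $\phi_s$ are bounded uniformly in $s$. By (P2), for the fixed design,

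$$g(s)=O(s^D)\text{ as }s\to0,\qquad D=k(\log d/\log n-C). \tag{11}$$

For large $d$ we have $D\ge k\ell/3$, because $\log n\le2\log\log d$.

The derivative in $\log s$ of the log-density of $s(X_S+\varsigma N)$ is $\|N\|_F^2-nk+\langle N,X_S\rangle/\varsigma$. It has mean zero and variance

$$J=2nk+\|X_S\|_F^2/\varsigma^2\le Cn.$$

Differentiating under the integral and applying Cauchy–Schwarz gives

$$|sg'(s)|\le\sqrt J\operatorname{sd}(T(Y_s))\le\varepsilon\sqrt J\,g(s).$$

Hence $g(s)\ge g(1)s^{\varepsilon\sqrt J}$. Comparing with (11) yields $k\ell/3\le\varepsilon\sqrt{Cn}$, which is false for small $c_1$. □

The upper bound uses one more lemma.

**Lemma 8.** *Let $W=A+Q^\top Z$, where $A\in\mathbb R^{k\times q}$ is fixed, $Q^\top Q=I_k$, and $Z$ has independent centred rows with $\mathbb E\|z_a\|^2\le\tau$. Then*

$$\mathbb E\det(WW^\top)\le\det(AA^\top+\tau I).$$

*Proof.* We first show that, for $P\succeq0$, a column vector $u$ and one noise row $z$,

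$$\mathbb E\det\big(P+(A+uz)(A+uz)^\top\big)\le\det(P+\tau uu^\top+AA^\top).$$

Rotate so that $u$ is a multiple of the first coordinate vector. The random determinant is the Gram determinant of the rows of $[P^{1/2},A+uz]$, and only the first row is random. It equals the Gram determinant of the other rows times the squared distance from the first row to their span.

Since $z$ is centred, it raises the expected squared distance by at most $\tau\|u\|^2$. Adding $\tau uu^\top$ raises the squared distance by exactly this amount, which proves the inequality.

Now apply it to each row in turn. The columns $u_a$ of $Q^\top$ satisfy $\sum_au_au_a^\top=I$. □

**Proof of Theorem 2(b).** *Construction.* Use $m=2\lceil20k\ell\rceil$ disjoint blocks $(X^t,Y^t)$ of $b=\beta m$ trials, where $\beta$ is a large integer constant. This takes $O(\ell^2)$ trials. For $k$-sets $R$ and $S$, define

$$G_R^t=(X_R^t)^\top X_R^t,\qquad Q_R^t=X_R^t(G_R^t)^{-1/2},\qquad W_R^t=(Q_R^t)^\top Y^t,$$

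$$u_R=\prod_{t\text{ odd}}\det\big(W_R^t(W_R^{t+1})^\top\big),\qquad K_{RS}=\prod_{t=1}^m\det\big((Q_R^t)^\top Q_S^t\big).$$

The matrix $K$ is symmetric with unit diagonal. By Cauchy–Binet, $u_R$ is multi-affine. Its mean is zero if $|S|<k$. If $|S|=k$, its mean is $\theta K_{RS}$, where

$$\theta=\det(F_SF_S^\top)^{m/2}\prod_t\det(G_S^t)^{1/2}.$$

When $K$ is invertible, the scores $T_i=\sum_{R\ni i}(K^{-1}u)_R$ are therefore centred, with mean $\theta E_{ii}$ when $|S|=k$.

*Variance.* Put $\Psi^t=(Q_R^t)^\top X_S^t$, and

$$\Delta_{RS}^t=\frac{\det((\Psi^t)^\top\Psi^t+\sigma^2I)}{\det G_S^t},\qquad\Gamma_{RS}=\prod_t(\Delta_{RS}^t)^{1/2}.$$

Then $|K_{RS}|\le\Gamma_{RS}$ and $\Delta_{RS}^t\le\Delta_{SS}^t=\det(I+\sigma^2(G_S^t)^{-1})$.

In a regular instance, let $\Phi=F_SF_S^\top$ and $\tau=\sigma^2\lambda_{\min}(\Phi)$. We use the inequality $\det(WW'^\top)^2\le\det(WW^\top)\det(W'W'^\top)$, independence of the blocks, and Lemma 8:

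$$\mathbb Eu_R^2\le\prod_t\det\big(\Psi^t\Phi(\Psi^t)^\top+\tau I\big)=\prod_t\det\Phi\,\det\big((\Psi^t)^\top\Psi^t+\tau\Phi^{-1}\big)\le\theta^2\Gamma_{RS}^2.$$

It suffices to show that, for all $S$,

$$\Gamma_{SS}^2\le1+\varepsilon^2/16,\qquad\sum_{R\ne S}\Gamma_{RS}\le\varepsilon/4. \tag{12}$$

Indeed, (12) makes $K$ diagonally dominant, with $\|K^{-1}\|_{\infty\to\infty}\le2$. The coefficient of each $u_R$ in $T_i$ is then at most $2$ in absolute value, and

$$\operatorname{sd}(T_i)\le2\theta\Big(\sqrt{\Gamma_{SS}^2-1}+\sum_{R\ne S}\Gamma_{RS}\Big)\le\varepsilon\theta.$$

*Two events for the design.* For large $d$ we have $m\log b\ge39k\log d$. Put $\eta=b^{-1/8}$. Call block $t$ *bad* for a set $V$ of at most $2k$ factors if

$$\|(X_V^t)^\top X_V^t/b-\Sigma_{VV}\|>\eta.$$

By Bernstein's inequality, this has probability at most $Ce^{-cb^{3/4}}$. The probability of more than $b^{1/3}$ bad blocks is at most $(Cme^{-cb^{3/4}})^{b^{1/3}}$. This is $o(d^{-2k})$, because $b^{13/12}/\log d\to\infty$. So with probability tending to one, every $V$ has at most $b^{1/3}$ bad blocks.

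Next, each diagonal entry of $(G_S^t)^{-1}$ is stochastically bounded by $\kappa/\chi^2_{b-k+1}$. The bound $\mathbb P(\chi^2_\nu\le x)\le(ex/\nu)^{\nu/2}$ gives

$$\mathbb P\big(\operatorname{tr}(G_S^t)^{-1}>b^{-1/2}\big)\le kb^{-b/5}\le kd^{-7k}.$$

So with probability tending to one, all these traces are at most $b^{-1/2}$. We work on both events.

*First part of (12).* On blocks that are not bad for $S$, the trace is at most $2k\kappa/b$. Therefore

$$\log\Gamma_{SS}^2\le\sigma^2\sum_t\operatorname{tr}(G_S^t)^{-1}\le\sigma^2\big(2k\kappa/\beta+b^{-1/6}\big).$$

This is small enough for large $\beta$ and $d$.

*Second part of (12).* Let

$$\rho_{RS}=\frac{\det(\Sigma_{RS})^2}{\det\Sigma_{RR}\det\Sigma_{SS}}.$$

This is the product of the squared canonical correlations between the two sets of factors. A factor in $S\setminus R$ has variance at most $\kappa$, and residual variance at least $1/\kappa$ given $R$. Thus $\rho_{RS}\le1-\kappa^{-2}$ for $R\ne S$. By Cauchy–Binet,

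$$\sum_R\rho_{RS}\le\kappa^{2k}\det\big((\Sigma^2)_{SS}\big)\le\kappa^{4k}.$$

So at most $\kappa^{4k}/\eta$ sets $R$ have $\rho_{RS}>\eta$.

In terms of the block covariance $\hat\Sigma=(X^t)^\top X^t/b$,

$$\Delta_{RS}^t=\det\big(\hat\Sigma_{SR}\hat\Sigma_{RR}^{-1}\hat\Sigma_{RS}+\sigma^2I/b\big)\big/\det\hat\Sigma_{SS}.$$

This expression is Lipschitz in $(\hat\Sigma,1/b)$ near $(\Sigma,0)$, where it equals $\rho_{RS}$. Hence $\Delta_{RS}^t\le\rho_{RS}+C\eta$ on every block that is not bad for $R\cup S$. There are at least $m/2$ such blocks. The bad blocks contribute a factor of at most $\Gamma_{SS}\le2$ to $\Gamma_{RS}$. For large $d$, it follows that

$$\sum_{R\ne S}\Gamma_{RS}\le2d^k\big((C+1)\eta\big)^{m/4}+2\kappa^{4k}\eta^{-1}\big(1-\kappa^{-2}/2\big)^{m/4}.$$

The first term tends to zero because $\eta^{m/4}\le d^{-39k/32}$ and $(C+1)^{m/4}=d^{o(1)}$. The second tends to zero because $\eta^{-1}=(\beta m)^{1/8}$. This proves (12). □
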